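\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[mathscr]{eucal}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}

\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\newtheorem{example}[prop]{Example}
\newtheorem{lab}[prop]{}

\newcommand{\C}{{\mathbb{C}}}
\newcommand{\R}{{\mathbb{R}}}
\renewcommand{\a}{{\mathfrak{a}}}
\newcommand{\g}{{\mathfrak{g}}}
\newcommand{\h}{{\mathfrak{h}}}
\renewcommand{\k}{{\mathfrak{k}}}
\newcommand{\p}{{\mathfrak{p}}}
\renewcommand{\t}{{\mathfrak{t}}}
\newcommand{\scrO}{{\mathscr{O}}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\End}{End}
\newcommand{\id}{\mathrm{id}}
\renewcommand{\setminus}{\smallsetminus}
\renewcommand{\subset}{\subseteq}
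\newcommand{\bil}[2]{\langle{#1},{#2}\rangle}

\begin{document}

\title[Polar orbitopes and highest weight vectors]
{A short proof that polar orbitopes are spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kobert and Scheiderer proved that the convex hull of an orbit in a
polar representation of a compact connected Lie group is a
spectrahedron, and described it by explicit linear matrix
inequalities. We give a short proof of their theorem, with the same
inequalities. It consists in evaluating these inequalities on highest
weight vectors, and it uses neither Kostant's convexity theorem nor
the momentum polytope. The same computation shows that the coorbitope
is a spectrahedron, with no rationality assumption.
\end{abstract}

\maketitle


\section*{Introduction}

Consider a compact connected Lie group $K$ acting orthogonally on a
euclidean vector space $V$. Each $x\in V$ determines a compact convex
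set $\scrO_x=\conv(Kx)$, its orbitope \cite{sss}. Kobert and
Scheiderer \cite{ks}, building on \cite{kob}, showed that $\scrO_x$ is
a spectrahedron whenever the representation is polar. More precisely,
if $V=\p$ for a Cartan decomposition $\g=\k\oplus\p$ of real rank
$n$, they showed that $\scrO_x$ is defined by upper bounds for the
eigenvalues in $n$ of the fundamental representations of $\g_\C$. The
purpose of this note is to give a simpler proof of both statements
(Theorems \ref{general} and \ref{explicit}).

The proofs known to us, those of \cite{kob} and \cite{ks}, go through
the momentum polytope, which is the convex hull of a Weyl group
orbit. First, Kostant's convexity theorem \cite[Theorem 8.2]{ko}
identifies a slice of $\scrO_x$ with this polytope. Next, another
result of Kostant \cite[Lemma 3.3]{ko} describes the polytope by
inequalities. Finally these are matched with highest weights, which in
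\cite{ks} is done by means of an involution on the simple roots.

Our argument does without all three of these ingredients. Given a
point $y\notin\scrO_x$, we separate it from $\scrO_x$ by a hyperplane,
and we move the normal vector of the hyperplane, rather than $y$, into
the Weyl chamber. The normal vector is then a nonnegative combination
of restricted fundamental weights (Lemma \ref{cone}). The value of
such a weight at an arbitrary point of $\p$ is a diagonal entry of a
hermitian matrix, so it is at most the largest eigenvalue (Lemma
\ref{diag}). Hence $y$ violates one of the eigenvalue bounds. The
proof of Theorem \ref{explicit} quotes only textbook facts. As in the
earlier proofs, Dadok's theorem \cite{da} carries the result over from
Cartan decompositions to all polar representations.

Sections 1 and~2 fix notation and state the results we quote. The
proof is in Section~3, along with further comments on related work. In
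Section~4 we note that it also applies to coorbitopes.


\section{Orbitopes and spectrahedra}

\begin{lab}
All vector spaces are finite-dimensional. A \emph{spectrahedron} in a
real vector space $V$ is a set $\{y\in V\colon A(y)\succeq0\}$, where
$A$ is an affine-linear map from $V$ to the hermitian matrices of some
size, and $\succeq0$ stands for positive semidefinite. Spectrahedra
are convex. Block diagonal matrices show that a finite intersection of
spectrahedra is again one.

An orthogonal representation $V$ of a compact Lie group is
\emph{polar} if it has a \emph{section}, that is, a linear subspace
that meets all orbits and is perpendicular to them wherever it meets
them. The basic example comes from a real semisimple Lie algebra with
Cartan decomposition $\g=\k\oplus\p$. Here $V=\p$, and the group is
the compact connected subgroup $K\subset\Aut(\g)$ generated by the
$e^{\ad\xi}$, $\xi\in\k$.
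\end{lab}

\begin{prop}\label{dadok}%
\emph{(Dadok \cite[Proposition~6]{da})}
Let a compact connected Lie group $H$ have a polar representation on
$V$ without nonzero fixed vectors. Then there are $\g=\k\oplus\p$ and
$K$ as above, and a linear isomorphism $V\to\p$ that carries the
$H$-orbits onto the $K$-orbits.
\end{prop}


\section{Background on roots and weights}\label{setup}

The material in \ref{roots} and \ref{facts} is standard, see
\cite[Chapters V and VI]{kn}.

\begin{lab}\label{roots}%
Let $\g=\k\oplus\p$ and $K$ be as above. Extend the Cartan involution
$\theta$ linearly, and the Killing form $\bil--$ bilinearly, to the
complexification $\g_\C$. Take a maximal abelian subspace
$\a\subset\p$ and a maximal abelian subspace $\t$ of the centralizer
of $\a$ in $\k$, and put $\h=\a\oplus i\t$. Then $\h_\C$ is a Cartan
subalgebra of $\g_\C$. The Killing form is $K$-invariant and is
positive definite on $\p$ and on $\h$. We use it to regard roots and
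weights as vectors in $\h$. Restriction to $\a$ then becomes the
orthogonal projection
$$r\>=\>\tfrac12(\id-\theta)\colon\ \h\to\a.$$
Let $\Delta\subset\h$ be the root system of $\g_\C$. It is stable
under $\theta$, since $\theta$ is an automorphism of $\g_\C$ that
preserves $\h$. The nonzero elements of $r(\Delta)$ are the restricted
roots, and they form a root system in~$\a$.

Order $\a$ and $\h$ compatibly, so that a root $\alpha$ with
$r(\alpha)\ne0$ has the same sign as $r(\alpha)$. Let
$\Pi\subset\Delta$ be the set of simple roots, and let
$\beta_1,\dots,\beta_n$ be the simple restricted roots, a basis of
$\a$. For every $\alpha\in\Pi$, the vector $r(\alpha)$ is then a
nonnegative integer combination of the $\beta_j$. In particular
$\bil\alpha y\ge0$ for all $y$ in the Weyl chamber
$$C\>=\>\{y\in\a\colon\bil{\beta_j}y\ge0,\ j=1,\dots,n\}.$$
\end{lab}

\begin{lab}\label{facts}%
We use the following three facts.
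\begin{itemize}
\item[(A)]
Every $K$-orbit in $\p$ meets $C$ \cite[6.51, 6.57, 2.63]{kn}.
\item[(B)]
For $\alpha\in\Pi$, let $\omega_\alpha\in\h$ be orthogonal to
$\Pi\setminus\{\alpha\}$ with
$\bil{\omega_\alpha}\alpha=\frac12|\alpha|^2$. There is an irreducible
representation of $\g_\C$ with highest weight $\omega_\alpha$, the
\emph{fundamental representation} of $\alpha$. It is the direct sum of
its weight spaces, and each weight is $\omega_\alpha$ minus a
nonnegative combination of simple roots \cite[5.4, 5.5]{kn}.
\item[(C)]
Every representation of $\g_\C$ has a hermitian inner product $(-,-)$
for which the compact real form $\k\oplus i\p$ acts by skew-adjoint
operators (Weyl's unitary trick). The elements of $\p$ and of $\h$
then act by self-adjoint operators.
\end{itemize}
\end{lab}

\begin{lab}\label{choice}%
Let $\gamma$ be a root with $r(\gamma)=\beta_k$. It is positive, so it
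is a sum of simple roots, possibly with repetitions. Applying $r$ and
comparing coefficients in the basis $\beta_1,\dots,\beta_n$, we see
that
\begin{equation}\label{summands}
\text{one summand of $\gamma$ restricts to $\beta_k$, and all others
restrict to $0$.}
\end{equation}
In particular, for each $j=1,\dots,n$ there is $\alpha_j\in\Pi$ with
$r(\alpha_j)=\beta_j$. Fix any such choice, and put
$\omega_j=\omega_{\alpha_j}$ and $u_j=r(\omega_j)\in\a$. Let
$\rho^j\colon\g_\C\to\End(V_j)$ be the fundamental representation of
$\alpha_j$, with an inner product as in (C). For $y\in\p$ let
$$m_j(y)\>=\>\text{the largest eigenvalue of }\rho^j(y).$$
The function $m_j$ is $K$-invariant, because
$\rho^j(e^{\ad\xi}y)=e^{\rho^j(\xi)}\rho^j(y)e^{-\rho^j(\xi)}$ for
$\xi\in\k$.
\end{lab}


\section{Linear matrix inequalities for polar orbitopes}

The two results to be proved are Theorems 4.2 and 4.4 of \cite{ks}.

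\begin{thm}\label{general}%
If $V$ is a polar representation of a compact connected Lie group,
then $\scrO_x$ is a spectrahedron for every $x\in V$.
\end{thm}

\begin{thm}\label{explicit}%
In the situation of Section \ref{setup}, the orbitope of any $x\in\p$
is
$$\scrO_x\>=\>\bigl\{y\in\p\colon\rho^j(y)\preceq m_j(x)\cdot\id,\
j=1,\dots,n\bigr\}.$$
\end{thm}

We need two lemmas.

\begin{lem}\label{cone}%
Every $z\in C$ can be written $z=\sum_{j=1}^nt_ju_j$ with $t_j\ge0$,
namely with $t_j=\bil z{\beta_j}/\bil{u_j}{\beta_j}$.
\end{lem}

\begin{proof}
Fix $k$. The root $\gamma=-\theta\alpha_k$ satisfies
$\alpha_k+\gamma=2\beta_k$ and $r(\gamma)=\beta_k$. Therefore
$$2\bil{u_j}{\beta_k}\>=\>2\bil{\omega_j}{\beta_k}\>=\>
\bil{\omega_j}{\alpha_k}+\bil{\omega_j}\gamma.$$
For $j\ne k$ both terms on the right vanish, since
$\alpha_j\ne\alpha_k$ and $\alpha_j$ is not a summand of $\gamma$, by
\eqref{summands}. For $j=k$ the first term is positive and the second
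is nonnegative. So the $t_j$ are defined and nonnegative, and
$z-\sum_jt_ju_j$ is orthogonal to the basis $\beta_1,\dots,\beta_n$
of~$\a$.
\end{proof}

\begin{lem}\label{diag}%
We have $\bil{u_j}y\le m_j(y)$ for all $y\in\p$, with equality if
$y\in C$.
\end{lem}

\begin{proof}
Let $v\in V_j$ be a highest weight vector of length one. Then
\begin{equation}\label{entry}
\bigl(\rho^j(y)v,v\bigr)\>=\>\bil{\omega_j}y\quad
\text{for all }y\in\g_\C.
\end{equation}
Indeed, both sides are linear in $y$, and they agree on $\h_\C$. If
$y$ lies in a root space then both are zero: $y$ is orthogonal to
$\h$, and $\rho^j(y)v$ lies in a weight space other than that of $v$,
which is orthogonal to $v$ by (C).

Let $y\in\p$. The left side of \eqref{entry} is at most $m_j(y)$. The
right side equals $\bil{u_j}y$, since $\omega_j-u_j\in i\t$ is
orthogonal to $\p$. If $y\in C$, the eigenvalues of $\rho^j(y)$ are
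the numbers $\bil\chi y$ with $\chi$ a weight. By (B) the largest of
them is $\bil{\omega_j}y$, since the simple roots are nonnegative
on~$C$.
\end{proof}

\begin{lab}\label{mainproof}%
\textsc{Proof} of Theorem \ref{explicit}.
The set on the right is
$$S\>=\>\{y\in\p\colon m_j(y)\le m_j(x),\ j=1,\dots,n\}.$$
It is convex and $K$-invariant and contains $x$, so $\scrO_x\subset S$.
Both sets depend only on the orbit of $x$, so by (A) we may take
$x\in C$.

Suppose that $y\in S\setminus\scrO_x$. As $\scrO_x$ is compact and
convex, there is $z\in\p$ with $\bil zy>\bil z{x'}$ for all
$x'\in\scrO_x$. For $g\in K$ the pair $(gy,gz)$ has the same
properties, so by (A) we may take $z\in C$. Write $z=\sum_jt_ju_j$ as
in Lemma \ref{cone}. Then Lemma \ref{diag} gives
$$\bil zy\>=\>\sum_jt_j\bil{u_j}y\>\le\>\sum_jt_jm_j(y)\>\le\>
\sum_jt_jm_j(x)\>=\>\sum_jt_j\bil{u_j}x\>=\>\bil zx,$$
a contradiction.
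\qed
\end{lab}

\begin{lab}
\textsc{Proof} of Theorem \ref{general}.
Let $V_0\subset V$ be the space of fixed vectors and $V_1=V_0^\bot$,
and write $x=x_0+x_1$ accordingly. A section of $V$ intersects $V_1$
in a section of $V_1$, so $V_1$ is polar. By Proposition \ref{dadok}
and Theorem \ref{explicit}, $\scrO_{x_1}$ is a spectrahedron in $V_1$.
Hence $\scrO_x=x_0+\scrO_{x_1}$ is defined in $V$ by a linear matrix
inequality and affine-linear equations. Each equation is a pair of
linear matrix inequalities of size one.
\qed
\end{lab}

\begin{rem}
If one is content to use the fundamental representations of all
$\alpha\in\Pi$, which is enough for Theorem \ref{general}, then
\eqref{summands} and Lemma \ref{cone} can be skipped as well. Lemma
\ref{diag} holds for each of them with the same proof, and every
$z\in C$ has the obvious expansion
$z=r(z)=\sum_{\alpha\in\Pi}2|\alpha|^{-2}\bil z\alpha\,
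r(\omega_\alpha)$ with nonnegative coefficients.
\end{rem}

\begin{rem}
The inequalities in Theorem \ref{explicit} are due to Kobert
\cite{kob} and Kobert--Scheiderer \cite{ks}, after special cases in
\cite{sss} and \cite{spw}. The use of (C), the invariance of $m_j$ and
the equality case of Lemma \ref{diag} are common to their proofs and
ours. That convex hulls of Weyl group orbits can be compared through
largest eigenvalues in representations goes back to Kostant
\cite[Theorem 3.1]{ko}.

Identity \eqref{entry} is the familiar value of the moment map at a
highest weight vector, see e.g.\ Wildberger \cite{wi}. Ziegler
\cite{zi} used representations in this spirit to prove Kostant's
theorem for coadjoint orbits. Separation by a vector in the chamber is
a standard device in the theory of group majorization, see e.g.\ the
proof of \cite[Corollary 3.4]{lt}. There the inequality
$\bil x{gy}\le\bil xy$ for $x,y\in C$, $g\in K$ is an axiom, which for
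polar representations is deduced from the convexity theorem
\cite[Theorem 6.1]{lt}. The point of \ref{mainproof} is that no such
input is needed, because by \eqref{entry} the matrices $\rho^j(y)$
already contain the required linear forms as diagonal entries.
\end{rem}

\begin{example}
Let $\g=sl(n+1,\R)$, so that $\p$ consists of the real symmetric
matrices of trace zero. Then $V_j$ is the $j$-th exterior power of
$\C^{n+1}$, with $v=e_1\wedge\dots\wedge e_j$. Lemma \ref{diag} is the
classical inequality of Schur and Ky Fan, by which
$y_{11}+\dots+y_{jj}$ is at most the sum of the $j$ largest
eigenvalues of $y$. Lemma \ref{cone} is summation by parts.
\end{example}

\begin{example}
The root $\gamma$ in the proof of Lemma \ref{cone} need not be simple.
For $\g=so(4,1)$ we have $\Pi=\{e_1-e_2,\,e_2\}$ and $\a=\R e_1$, so
$\alpha_1=e_1-e_2$ and $\gamma=e_1+e_2$. Note also that the simple
root $e_2$ restricts to zero, while its fundamental weight
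$\frac12(e_1+e_2)$ does not. So the second assertion of Lemma 2.9 in
the 2020 arXiv version of \cite{ks} fails here. Only its first
assertion is used there for Theorem \ref{explicit}, and that one
follows from the proof of Lemma \ref{cone}.
\end{example}


\section{Coorbitopes}

The coorbitope of $x\in\p$ is
$\scrO_x^o=\{y\in\p\colon\bil{gx}y\le1\text{ for all }g\in K\}$. By
\cite[Theorem 7.2]{ks} it is a spectrahedron if $x\in\a$ and the
numbers $\bil x{\beta_j}$ are rational up to a common factor. Our two
lemmas give this for every $x$, when they are combined with the tensor
construction that Sanyal and Saunderson \cite[Section~3]{sasa} used
for symmetric matrices. By (A) it suffices to consider $x\in C$.

\begin{cor}
Let $x=\sum_jt_ju_j\in C$ as in Lemma \ref{cone}. For $y\in\p$ define
a self-adjoint operator on $V_1\otimes\dots\otimes V_n$ by
$$L_x(y)\>=\>\sum_{j=1}^nt_j\cdot\id\otimes\dots\otimes\rho^j(y)
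\otimes\dots\otimes\id.$$
Then $\scrO_x^o=\{y\in\p\colon L_x(y)\preceq\id\}$. In particular,
$\scrO_x^o$ is a spectrahedron.
\end{cor}

\begin{proof}
Since all $t_j\ge0$, the largest eigenvalue of $L_x(y)$ is
$\sum_jt_jm_j(y)$. By Lemma \ref{diag} we have
$\bil x{gy}\le\sum_jt_jm_j(y)$ for all $g\in K$, with equality if
$gy\in C$. Such a $g$ exists by (A). So the largest eigenvalue of
$L_x(y)$ equals $\max_{g\in K}\bil x{gy}=\max_{g\in K}\bil{gx}y$.
\end{proof}


\begin{thebibliography}{99}

\bibitem{da}
J.~Dadok:
Polar coordinates induced by actions of compact Lie groups.
Trans.\ Amer.\ Math.\ Soc.\ \textbf{288} (1985), 125--137.

\bibitem{kn}
A.\,W.~Knapp:
\emph{Lie Groups Beyond an Introduction}.
Second edition, Progr.\ Math.\ \textbf{140}, Birkh\"auser, Boston,
2002.

\bibitem{kob}
T.~Kobert:
A spectrahedral representation for polar orbitopes.
Preprint, 2016, arXiv:1611.05658.

\bibitem{ks}
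T.~Kobert, C.~Scheiderer:
Spectrahedral representation of polar orbitopes.
Manuscripta Math.\ \textbf{169} (2022), 185--208.
Numbering as in arXiv:2010.02045 (October 2020).

\bibitem{ko}
B.~Kostant:
On convexity, the Weyl group and the Iwasawa decomposition.
Ann.\ Sci.\ \'Ecole Norm.\ Sup.\ (4) \textbf{6} (1973), 413--455.

\bibitem{lt}
G.~Larotonda, T.-Y.~Tam:
Eaton triples, polar representations, and Lie triple systems.
Preprint, 2026, arXiv:2611.10859.

\bibitem{sasa}
R.~Sanyal, J.~Saunderson:
Spectral polyhedra.
arXiv:2001.04361 (January 2020).

\bibitem{sss}
R.~Sanyal, F.~Sottile, B.~Sturmfels:
Orbitopes.
Mathematika \textbf{57} (2011), 275--314.

\bibitem{spw}
J.~Saunderson, P.\,A.~Parrilo, A.\,S.~Willsky:
Semidefinite descriptions of the convex hull of rotation matrices.
SIAM J.\ Optim.\ \textbf{25} (2015), 1314--1343.

\bibitem{wi}
N.\,J.~Wildberger:
The moment map of a Lie group representation.
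Trans.\ Amer.\ Math.\ Soc.\ \textbf{330} (1992), 257--268.

\bibitem{zi}
F.~Ziegler:
On the Kostant convexity theorem.
Proc.\ Amer.\ Math.\ Soc.\ \textbf{115} (1992), 1111--1113.

\end{thebibliography}

\end{document}
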